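# A Short Proof of Consistency for Regressive Virtual Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the generalization bound of Perrot and Habrard for metrics learned by regression onto virtual points. Its original proof goes through uniform stability and hence through McDiarmid's inequality. We show that neither is needed. Completing a square bounds the generalization gap by the average of an explicit $n\times n$ array. Each row of this array has independent entries once one example is fixed, so Jensen's inequality and Hoeffding's lemma finish the proof. The argument keeps the original assumptions, covers every sample size and confidence level, applies to kernels, and gives smaller constants. We also shorten the proof of the link with classical metric learning and halve its constant.

## 1 Introduction

A Mahalanobis distance compares two examples through their images under a linear map $\mathbf L^T$. In Regressive Virtual Metric Learning (RVML), Perrot and Habrard [1] assign to each example a target, called a virtual point, and fit $\mathbf L$ to these targets by ridge regression. Their main theorem [1, Theorem 2] bounds the true risk of the learned map in terms of its empirical risk. From it they deduce a guarantee for a classical pairwise loss [1, Theorem 3].

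Their proof studies how the learned map moves when one training example is replaced. It takes five lemmas, followed by a general theorem on stable algorithms. In this paper we remove the learned map from the problem before using any probability. One deterministic lemma leaves us with a sample mean plus the squared norm of another sample mean. The exponential moment of this quantity can then be bounded in a few lines.

Section 2 reviews earlier work and the ideas that we borrow. Section 3 states the results, Section 4 compares the proofs, and Section 5 concludes. Complete proofs are given in the supplementary material below.

## 2 Related work

The analysis in [1] follows Bousquet and Elisseeff [2]. Its perturbation step can be condensed with strong convexity, as in [3], and this gives the simplest earlier proof of the full statement that we know. That version still needs an exchange of examples to bound the expected gap, and McDiarmid's inequality [4] to bound its deviations. We use neither step.

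A second line of work sharpens stability bounds. Maurer [5] uses second order differences. Feldman and Vondrák [6] and Bousquet, Klochkov and Zhivotovskiy [7] obtain nearly optimal bounds for all uniformly stable algorithms, and Nguyen-Cung and Nguyen [8] remove the remaining logarithm. The bounds of [6, 7, 8] depend more favorably on a small regularization parameter than ours. However, they require stability together with further concentration arguments, and they do not recover the constants of [1]. Standard uniform convergence bounds do not recover the full statement either, since they contain a term of order $1/\sqrt n$ that does not vanish with $\ln(1/\delta)$.

The work closest to our deterministic step is that of De Vito et al. [9]; see also Smale and Zhou [10]. They compare the empirical ridge solution with its population counterpart through deviations of empirical moments, and then apply concentration in Hilbert space. We borrow this comparison and apply it to the generalization gap. The inequality that we obtain by completing the square is the standard gradient inequality associated with Polyak [11]. Raginsky and Recht [12] advocate, in general, proving a deterministic perturbation bound first and introducing probability afterwards.

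Our probabilistic step adapts a device of Hoeffding [13, Section 5], who writes a U-statistic as an average of sums of independent variables and applies Jensen's inequality. We average over rows and condition on the example that indexes the row. A similar conditioning, combined with McDiarmid's inequality, appears in the discussion section of [7]. The ingredients are thus classical. Our contribution is to combine them into a direct proof of the whole theorem.

## 3 Contributions

We first recall the algorithm of [1], and then state the two guarantees.

### 3.1 Regressive Virtual Metric Learning (RVML)

Let $(\mathbf x_i,y_i)_{i=1}^n$ be independent examples from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, with $\mathcal X\subseteq\mathbb R^d$. A function $f_{\mathbf v}$ gives each example a virtual point $\mathbf v=f_{\mathbf v}(\mathbf x,y)\in\mathcal V\subseteq\mathbb R^{d'}$. As in the analysis of [1], this function is fixed, so the pairs $(\mathbf x_i,\mathbf v_i)$ are i.i.d. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, which for matrices are the Frobenius ones. The true and empirical risks of $\mathbf L\in\mathbb R^{d\times d'}$ are

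$$R(\mathbf L)=\mathbb E\|\mathbf L^T\mathbf x-\mathbf v\|^2,\qquad \hat R(\mathbf L)=\frac1n\sum_{i=1}^n\|\mathbf L^T\mathbf x_i-\mathbf v_i\|^2 .$$

For $\lambda>0$, RVML returns

$$\hat{\mathbf L}=\arg\min_{\mathbf L}\ \hat R(\mathbf L)+\lambda\|\mathbf L\|^2. \tag{1}$$

### 3.2 Theoretical Analysis

Throughout, $C_{\mathbf x}$ and $C_{\mathbf v}$ are positive constants such that $\|\mathbf x\|\le C_{\mathbf x}$ on $\mathcal X$ and $\|\mathbf v\|\le C_{\mathbf v}$ on $\mathcal V$. We set

$$a=\frac{C_{\mathbf x}}{\sqrt\lambda},\qquad B=C_{\mathbf v}^2(1+a)^2 .$$

#### 3.2.1 Consistency

**Theorem 1.** *For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\hat{\mathbf L})\le\hat R(\hat{\mathbf L})+\frac{2a^2B}{n}+(1+8a^2)B\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{2}$$

*Proof.* See Section 1 of the supplementary material. □

In this notation, Theorem 2 of [1] is the same statement with $8a^2B/n$ in place of $2a^2B/n$, and $1+16a^2$ in place of $1+8a^2$. It therefore follows from Theorem 1 for all values of the parameters.

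#### 3.2.2 Link with a Classical Metric Learning Formulation

Following [1], define two margins by

$$\gamma_1=2\sup_{y=y'}\|\mathbf v-\mathbf v'\|^2,\qquad \gamma_{-1}=\frac12\inf_{y\ne y'}\|\mathbf v-\mathbf v'\|^2,$$

where $(\mathbf x,y)$ and $(\mathbf x',y')$ range over the possible examples and $\mathbf v,\mathbf v'$ are their virtual points. Let $\tau=1$ if $y=y'$ and $\tau=-1$ otherwise. The pairwise risk, for two independent draws from $\mathcal D$, is

$$R_{\rm pair}(\mathbf L)=\mathbb E\Big[\tau\big(\|\mathbf L^T\mathbf x-\mathbf L^T\mathbf x'\|^2-\gamma_\tau\big)\Big]_+ .$$

**Theorem 2.** *Every matrix $\mathbf L$ satisfies $R_{\rm pair}(\mathbf L)\le4R(\mathbf L)$. In particular, with probability at least $1-\delta$, $R_{\rm pair}(\hat{\mathbf L})$ is at most $4$ times the right-hand side of (2).*

*Proof.* See Section 2 of the supplementary material. □

This implies Theorem 3 of [1], which has the factor $8$ and the larger constants given above.

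## 4 Comparison of the proofs

Table 1 compares our proof with the condensed stability proof of Section 2. Both begin with the same elementary bounds on the solution and on the loss. Both end with Hoeffding's lemma and Markov's inequality, which the stability proof uses inside McDiarmid's inequality. The table lists the steps in between.

Table 1: Intermediate steps of the two proofs.

| Task | Stability proof [1, 2, 3] | This paper |
|---|---|---|
| Using optimality | Bound the Lipschitz constant of the loss, bound the distance between solutions on neighboring samples, deduce stability | Complete a square and bound a gradient |
| Term in $1/n$ | Exchange a training example with an independent copy | Read it from the diagonal of the array |
| Term in $1/\sqrt n$ | Prove bounded differences for the gap, form its Doob martingale, condition successively on all examples | Bound the entries, apply Jensen's inequality, condition on one example |

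The saving comes from the fact that, once the gap is bounded by the array, every random quantity is an explicit function of at most two examples. Ordinary independence then replaces the martingale. This relies on the square loss used by RVML, and we make no claim about general stable algorithms.

## 5 Conclusion

We have derived the consistency of RVML from one deterministic inequality and one exponential moment, with better constants than those of [1]. The pairwise guarantee follows from a variance identity. Like the original analysis, ours takes $f_{\mathbf v}$ to be fixed. Virtual points computed from the training sample itself, for instance by optimal transport, would require a separate study.

---

# Supplementary Material

We prove the two theorems in turn, with the notation of Section 3.

## 1 Proof of Theorem 1

We first choose convenient units. Replace $(\mathbf x,\mathbf v,\mathbf L,\lambda)$ by $(\alpha\mathbf x,\ \mathbf v/C_{\mathbf v},\ \mathbf L/(\alpha C_{\mathbf v}),\ \alpha^2\lambda)$, where $\alpha=\sqrt a/C_{\mathbf x}$. This preserves $a$ and divides the loss, the penalty and $B$ by $C_{\mathbf v}^2$. We may therefore assume that

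$$\|\mathbf x\|^2\le a,\qquad\|\mathbf v\|\le1,\qquad\lambda=1/a,\qquad B=(1+a)^2 .$$

Put $b=a(1+a)$, so that $b^2=a^2B$.

Let $F=R+\lambda\|\cdot\|^2$ and $\hat F=\hat R+\lambda\|\cdot\|^2$. These strongly convex quadratics have minimizers $\mathbf L_*$ and $\hat{\mathbf L}$, and $\mathbf L_*$ does not depend on the sample. Since $F(\mathbf 0)\le 1$ and $\hat F(\mathbf 0)\le1$, both minimizers have squared norm at most $1/\lambda=a$. In particular, the loss of $\mathbf L_*$ lies in $[0,B]$.

The block matrix $\mathbf U=(\mathbf x\mathbf x^T,\ \mathbf x\mathbf v^T)$ satisfies $\|\mathbf U\|^2\le a^2+a=b$. Writing $\mathbf U_j$ for its value at the $j$-th example, define the centered variables

$$\xi_j=R(\mathbf L_*)-\|\mathbf L_*^T\mathbf x_j-\mathbf v_j\|^2,\qquad \mathbf Z_j=\mathbb E\mathbf U-\mathbf U_j .$$

**Lemma 1.** *For every sample,*

$$R(\hat{\mathbf L})-\hat R(\hat{\mathbf L})\le\frac1{n^2}\sum_{i,j=1}^nh_{ij},\qquad\text{where }h_{ij}=\xi_j+2b\langle\mathbf Z_i,\mathbf Z_j\rangle .$$

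*Proof.* For $g\in\{F,\hat F\}$ and any matrices $\mathbf L,\boldsymbol\Delta$, expanding $g$ and completing the square gives

$$g(\mathbf L)-g(\mathbf L+\boldsymbol\Delta)\le-\langle\nabla g(\mathbf L),\boldsymbol\Delta\rangle-\frac1a\|\boldsymbol\Delta\|^2\le\frac a4\|\nabla g(\mathbf L)\|^2. \tag{3}$$

Write $\bar{\mathbf Z}=\frac1n\sum_j\mathbf Z_j$ in blocks as $(\mathbf P,\mathbf Q)$. The gradient of the loss is $2(\mathbf x\mathbf x^T\mathbf L-\mathbf x\mathbf v^T)$. Hence, whenever $\|\mathbf L\|^2\le a$,

$$\frac a4\|\nabla F(\mathbf L)-\nabla\hat F(\mathbf L)\|^2=a\|\mathbf P\mathbf L-\mathbf Q\|^2\le a\big(\sqrt a\,\|\mathbf P\|+\|\mathbf Q\|\big)^2\le b\|\bar{\mathbf Z}\|^2, \tag{4}$$

where the last step is the Cauchy–Schwarz inequality. Since $F-\hat F=R-\hat R$, we have

$$R(\hat{\mathbf L})-\hat R(\hat{\mathbf L})=\frac1n\sum_j\xi_j+\big[F(\hat{\mathbf L})-F(\mathbf L_*)\big]+\big[\hat F(\mathbf L_*)-\hat F(\hat{\mathbf L})\big].$$

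As $\nabla\hat F(\hat{\mathbf L})=\mathbf 0$ and $\nabla F(\mathbf L_*)=\mathbf 0$, Inequalities (3) and (4) bound each bracket by $b\|\bar{\mathbf Z}\|^2$. Expanding this squared norm gives the lemma. □

Our only concentration tool is Hoeffding's lemma, which we include with its standard proof.

**Lemma 2** ([13]). *If a random variable $T$ takes values in an interval of length $w$, then $\mathbb Ee^{sT}\le\exp(s\,\mathbb ET+s^2w^2/8)$ for all real $s$.*

*Proof.* The function $\psi(s)=\ln\mathbb Ee^{sT}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb ET$. Its second derivative is the variance of $T$ under the law reweighted by $e^{sT-\psi(s)}$. This is at most $w^2/4$, because $T$ stays within $w/2$ of the midpoint of the interval. Integrating twice gives the result. □

*Proof of Theorem 1.* Let $w=B+8b^2$ and consider the first row of the array $(h_{ij})$. Recall that $\xi_j$ is centered and lies in an interval of length $B$, and note that $\|\mathbf Z_1\|\le2\sqrt b$.

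- Given the first example, $h_{12},\dots,h_{1n}$ are independent and centered. Each lies in an interval of length $w$, since $|\langle\mathbf Z_1,\mathbf U_j\rangle|\le2b$.
- The entry $h_{11}$ also lies in an interval of length $w$, since $0\le\|\mathbf Z_1\|^2\le4b$. Its mean is $2b\,\mathbb E\|\mathbf Z_1\|^2\le2b\,\mathbb E\|\mathbf U\|^2\le2b^2$.

Let $G=R(\hat{\mathbf L})-\hat R(\hat{\mathbf L})$. For every $s>0$,

$$\mathbb Ee^{snG}\le\frac1n\sum_{i=1}^n\mathbb E\exp\Big(s\sum_{j=1}^nh_{ij}\Big)=\mathbb E\exp\Big(s\sum_{j=1}^nh_{1j}\Big) \tag{5}$$

and

$$\mathbb E\exp\Big(s\sum_{j=1}^nh_{1j}\Big)\le e^{(n-1)s^2w^2/8}\ \mathbb Ee^{sh_{11}}\le e^{2sb^2+ns^2w^2/8}. \tag{6}$$

Line (5) uses Lemma 1, Jensen's inequality, and the fact that all row sums have the same law. Line (6) applies Lemma 2 first to $h_{12},\dots,h_{1n}$, conditionally on the first example, and then to $h_{11}$.

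For $t>0$, Markov's inequality with $s=4t/w^2$ now gives

$$\mathbb P\Big(G>\frac{2b^2}n+t\Big)\le e^{-snt+ns^2w^2/8}=e^{-2nt^2/w^2}.$$

Take $t=w\sqrt{\ln(1/\delta)/(2n)}$. Since $b^2=a^2B$ and $w=(1+8a^2)B$, this is (2). □

**Kernelized case.** Let $\phi$ be a feature map into a separable Hilbert space whose kernel satisfies $K(\mathbf x,\mathbf x)\le\kappa^2$. Replace $\mathbf x$ by $\phi(\mathbf x)$ and read Frobenius norms as Hilbert–Schmidt norms. No step depends on the dimension, so the same proof gives (2) with $C_{\mathbf x}=\kappa$.

## 2 Proof of Theorem 2

*Proof.* Fix $\mathbf L$ and draw two independent examples. Let $\mathbf e=\mathbf L^T\mathbf x-\mathbf v$ and $\mathbf e'=\mathbf L^T\mathbf x'-\mathbf v'$ be their residuals. Put $\mathbf p=\mathbf L^T(\mathbf x-\mathbf x')$ and $\mathbf q=\mathbf v-\mathbf v'$, so that $\mathbf p-\mathbf q=\mathbf e-\mathbf e'$. The definition of the margins and the inequality $\|\mathbf r+\mathbf r'\|^2\le2\|\mathbf r\|^2+2\|\mathbf r'\|^2$ give

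$$\begin{aligned}\|\mathbf p\|^2-\gamma_1&\le\|\mathbf p\|^2-2\|\mathbf q\|^2\le2\|\mathbf p-\mathbf q\|^2&&\text{if }y=y',\\ \gamma_{-1}-\|\mathbf p\|^2&\le\tfrac12\|\mathbf q\|^2-\|\mathbf p\|^2\le\|\mathbf p-\mathbf q\|^2&&\text{if }y\ne y'.\end{aligned}$$

In both cases the hinge loss is at most $2\|\mathbf e-\mathbf e'\|^2$. Since $\mathbf e$ and $\mathbf e'$ are i.i.d.,

$$R_{\rm pair}(\mathbf L)\le2\,\mathbb E\|\mathbf e-\mathbf e'\|^2=4\,\mathbb E\|\mathbf e\|^2-4\|\mathbb E\mathbf e\|^2\le4R(\mathbf L).$$

The second claim follows by taking $\mathbf L=\hat{\mathbf L}$ and using Theorem 1. □
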